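# Pricing with Resource Constraints: Sharp Regret for Any Set of Machine-Learned Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-product pricing with unknown linear demand and finite resources, when the seller holds demand forecasts of known accuracy at some prices. For one such informed price with error $\epsilon$, Ao, Jiang and Simchi-Levi (2025) state the regret bound $O(\min\{\sqrt T,\epsilon^2T+\log T\})$. We determine the optimal regret for any number of informed prices, with arbitrary positions and errors, on any resource network, degenerate or not. One algorithm attains an explicit rate $R_T$ up to a constant factor. A local minimax lower bound matches it up to a constant factor when some resource has a positive shadow price, and up to a further additive $O(\log T)$ otherwise. The rate depends on how well the forecasts cover the demand directions left free by the scarce resources. In particular, the earlier bound holds for one product but fails in general for two or more.

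## 1 Introduction

A seller who does not know the demand curve must experiment with prices, at a typical cost of order $\sqrt T$ over $T$ periods. With a single product, knowing the mean demand at one price reduces this cost to order $\log T$ (Keskin and Zeevi, 2014).

Two difficulties arise in practice. Such knowledge comes from a fitted model and is inexact. Products also share finite resources, so mistakes affect what can be sold later. Ao, Jiang and Simchi-Levi (2025), cited below as [AJS], study both difficulties and describe the value of a forecast through its error bound.

With several products, the error bound does not determine this value. An exact forecast may leave the order of regret unchanged, while a less accurate one at another price reduces it to $\log T$. This paper gives a formula that covers all such cases.

### 1.1 Preliminaries

The seller offers $n$ products over $T$ periods using $m$ resources. The consumption matrix is $A\in\mathbb R_+^{m\times n}$ and the capacity is $Tb$, with $b>0$ componentwise. In period $t$ the seller uses past observations to post $p_t\in\mathcal P=[L,U]^n$, and then observes
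$$D_t=f(p_t)+\xi_t .$$
The noises are i.i.d., with $\mathbb E e^{u^\top\xi_t}\le e^{\sigma^2|u|^2/2}$ for all $u$.

Selling stops at the first period $\tau$ with $A\sum_{t\le\tau}D_t\not\le Tb$, and $\tau=T+1$ if there is none. The revenue is $\sum_{t<\tau}p_t^\top D_t$. In the analysis, prices and demands continue to be generated through period $T$.

**Assumption 1.1 (Linear demand).** For known $M,\kappa>0$, the function $f$ belongs to
$$\mathcal F=\{p\mapsto\alpha+Bp:\ |\alpha|\le M,\ \|B\|\le M,\ u^\top Bu\le-\kappa|u|^2\text{ for all }u\}.$$

The fluid problem is $r^\star=\max\{p^\top f(p):p\in\mathcal P,\ Af(p)\le b\}$. Its solution is $p^\star$, and $d^\star=f(p^\star)$. The regret of a policy $\pi$ is
$$\mathsf{Regret}^T(\pi,f)=Tr^\star-\mathbb E\sum_{t<\tau}p_t^\top D_t .$$

**Assumption 1.2 (Interior price).** The price $p^\star$ is at distance at least $\gamma>0$ from the boundary of $\mathcal P$.

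This allows redundant constraints, non-unique multipliers, and tight constraints with zero multiplier. The assumption is not stated in [AJS], but without it the regret can be $\Omega(\sqrt T)$ even for known $f$ (Appendix D).

**Informed prices.** The seller is given $k\ge0$ triples $(q_j,y_j,\epsilon_j)$ and knows that $f$ lies in
$$\mathcal F_0=\{f'\in\mathcal F:\ |f'(q_j)-y_j|\le\epsilon_j\text{ for all }j\}.$$
The triples and their number may depend on $T$. The informed-price setting of [AJS] is $k=1$.

**Demand space.** Let $h_f=f^{-1}$, $r_f(d)=d^\top h_f(d)$ and $\mathcal X=\{d\in\mathbb R^n:Ad\le b\}$. With $\mu=\kappa/M^2$ we have $u^\top B^{-1}u\le-\mu|u|^2$, so $r_f$ is strongly concave. Define
$$d(f)=\arg\max_{\mathcal X}r_f,\qquad p(f)=h_f(d(f)),\qquad g(f)=\nabla r_f(d(f)).$$
These are bounded on $\mathcal F$, uniformly in $A$ and $b$, because $r_f(d(f))\ge r_f(0)=0$. Under Assumption 1.2, concavity gives $d(f)=d^\star$ and $p(f)=p^\star$.

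Write $g=g(f)$. A multiplier is a vector $\lambda\ge0$ with $A^\top\lambda=g$ and $\lambda^\top(b-Ad^\star)=0$. The *scarce resources* and the *free directions* are
$$S=\{i:\lambda_i>0\text{ for some multiplier }\lambda\},\qquad V=\{u:A_iu=0\text{ for all }i\in S\}.$$
For $\mathcal L(p)=(p-g)^\top f(p)$, expanding $r_f$ around $d^\star$ gives
$$\mathcal L(p^\star)-\mathcal L(p)=-(p-p^\star)^\top B(p-p^\star),\qquad \mathcal L(p^\star)\ge\mu|d^\star|^2. \tag{1}$$

### 1.2 Main Results and Contributions

**An explicit rate.** For $d\in\mathbb R^n$ and a subspace $W$, define
$$\Lambda(t;d,W)=1+\sup_{u\in W,\,|u|\le1}\ \inf_{w\in\mathbb R^k}\Big\{t\Big(\sum_j|w_j|\epsilon_j\Big)^2+\sqrt t\,\Big|u-\sum_jw_j(y_j-d)\Big|+\Big(\sum_jw_j\Big)^2\Big\}, \tag{2}$$
and
$$R_T(d,W)=\sum_{t=1}^T\frac{\Lambda(t;d,W)}t,\qquad R_T=R_T(d^\star,V).$$
The weights $w$ express a free direction $u$ through the forecasts. The three terms in (2) pay for forecast error, for experiments on the uncovered part of $u$, and for measuring demand near the optimum. Taking $w=0$ shows that $\log T\le R_T\le4\sqrt T$.

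**Matching bounds.** One policy, which knows neither $d^\star$ nor $V$, has regret $O(R_T)$ (Theorem 3.1). No policy does better throughout a shrinking neighborhood of the instance, apart from an additive $O(\log T)$ when $S=\emptyset$ (Theorem 4.1). The constants do not depend on the number, positions or errors of the informed prices.

**A new term.** If $V\ne\{0\}$ and the forecasts are well conditioned with common error $\epsilon$, then
$$R_T\asymp\log T+\min\{\sqrt T,\ \epsilon^2T+\eta\sqrt T\}.$$
Here $\eta\in[0,1]$ measures how far $V$ is from lying in the span of the vectors $y_j-d^\star$. Thus $\dim V$ accurate, well-placed forecasts give logarithmic regret, while fewer leave the regret at $\sqrt T$.

**Comparison with [AJS].** Theorem 3.1 covers all three information settings of that paper. It obtains the $O(\log T)$ of their Theorem 2.1 from $\dim V$ forecasts in place of full information. It removes the $\log^2T$ factor that enters their Theorem 3.1 through the rounding parameter.

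For their Theorem 4.3, on one informed price, we recover the stated rate when $\eta=0$, which includes $n=1$. We improve it to $O(\log T)$ for every $\epsilon$ when $V=\{0\}$. For $n\ge2$ the stated rate is false in general, and Section 5 gives a counterexample.

### 1.3 Other Related Literature

Three lines of work are close to ours.

**Pricing with offline data and forecasts.** Keskin and Zeevi (2014) study an exact incumbent price, and we follow them in using the van Trees inequality. Bu, Simchi-Levi and Xu (2020) found the inverse-square dependence on the distance between a historical price and the optimum. Wang, Zheng and Shen (2024) consider polluted data. Zhang, Zhu and Xie (2025) give instance-dependent rates with contexts and a bias bounded in parameter norm. The rates of Bu et al. and Zhang et al. concern a scalar price without resource constraints, and are tight in $T$ up to logarithmic factors.

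A sequel to [AJS] (Ao, Jiang and Simchi-Levi, 2026) returns to the transition at $\epsilon\approx T^{-1/4}$ and uses a margin condition like Assumption 1.2. Our theorem numbers and counterexample refer to the January 2025 paper. To our knowledge, formula (2) and the term $\eta\sqrt T$ are new.

**Pricing with resource constraints.** Jasin (2014) obtains logarithmic regret for known demand by correcting accumulated demand errors. Wang and Wang (2022) prove a logarithmic gap to the fluid bound for one scarce product. For unknown demand, Chen, Jasin and Duenyas (2021) obtain $O(\sqrt T)$ regret in parametric models and $O(\log^2T)$ in well-separated ones. Miao and Wang (2024) obtain $\tilde O(\sqrt T)$ in nonparametric models.

**Tools.** The duality between linear weights and a hardest one-dimensional subproblem comes from optimal recovery (Donoho, 1994). Lemma 3.3 is a form of classical face identification (Burke and Moré, 1994).

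**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\Pi$ for Euclidean projection. The *test prices* are $p^{(0)}=(L,\dots,L)$ and the vectors $p^{(1)},\dots,p^{(n)}$ obtained by raising one coordinate to $U$. For an affine map, $\|f\|=\max_l|f(p^{(l)})|$.

Constants may change between lines. Those called $C_0$ depend only on $n,M,\kappa,\sigma,\mathcal P$. In Sections 2 and 3 and their proofs, $C$ may also depend on $A$, $\gamma$ and a lower bound on $\min_ib_i$.

## 2 Algorithm and Logarithmic Regret with a Given Estimate

We first handle the resources. Choose $J$ with $T/4<2^J\le T/2$ and put $T_1=T-2^J+1$. Suppose some policy runs through period $T_1$ and returns $\hat f\in\mathcal F$, with slope matrix $\hat B$.

In the remaining periods we steer cumulative demand toward $Td(\hat f)$. The budget in the fluid problem is never perturbed, so degeneracy causes no difficulty. The correction follows Jasin (2014), but here it must work with an inaccurate slope matrix.

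> **Algorithm 1 (Steering).** Let $\hat d=d(\hat f)$ and $Z_t=\sum_{s\le t}(D_s-\hat d)$. For $i=1,\dots,J$:
>
> 1. Let $z_i$ be the current value of $Z_t$, and let $\ell_i=2^{J-i}$.
> 2. Compute $\tilde p_i=h_{\hat f}(\hat d-z_i/\ell_i)$ and post $\Pi_{\mathcal P}\tilde p_i$ for $\ell_i$ periods.

We measure an estimate by
$$e(f',f)^2=|p(f')-p(f)|^2+|d(f')-d(f)|^2+g(f)^\top\big(d(f)-d(f')\big).$$
The last term is nonnegative because $d(f')\in\mathcal X$.

**Theorem 2.1.** *Let Assumptions 1.1 and 1.2 hold and let $T\ge4$. Let $\mathcal G$ be an event on which $\|I-B\hat B^{-1}\|\le1/4$. Any policy $\pi$ that ends with Algorithm 1 satisfies*
$$\mathsf{Regret}^T(\pi,f)\le C\Big(\log T+T\,\mathbb P(\mathcal G^c)+\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\sum_{t\le T_1}|p_t-p^\star|^2+Te(\hat f,f)^2\Big)\Big]\Big).$$

The proof, in Appendix A, shows that the normalized imbalance $|z_i|^2/\ell_i$ contracts from block to block. Noise adds $O(1)$ to it per block in expectation. Its sum controls the price errors, the unused capacity and the periods lost to a stock-out.

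## 3 Algorithm and Regret with Informed Prices

We now construct $\hat f$. A *round* posts each test price once. From several rounds we form the affine map that interpolates the average demands at the test prices.

Some rounds are called *screening rounds*. After $N$ of them, with interpolant $\bar f_N$, set
$$\mathcal C=\big\{f'\in\mathcal F_0:\|f'-\bar f_N\|\le c_1\sqrt{(\log T)/N}\big\},\qquad \hat V=\operatorname{span}\{d(f')-d(f''):f',f''\in\mathcal C\}.$$
If $\mathcal C$ is empty, use $\mathcal F_0$ in its place. The space $\hat V$ contains the directions in which the optimal demand is still in doubt. Each epoch evaluates (2) on this space to decide how much to experiment.

> **Algorithm 2 (Screen, fit and steer).**
>
> 1. Run $\lceil c_2\log T\rceil$ screening rounds and choose $f_0\in\mathcal C$.
> 2. For $i=1,\dots,J-2$, with $\ell=2^i$:
>    - (a) Set $K=0$. While $K<c_3\Lambda(\ell;d(f_{i-1}),\hat V)$, run a screening round, update $\mathcal C$ and $\hat V$, and increase $K$ by one.
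>    - (b) Run $K$ further rounds, not used for screening, with interpolant $\tilde f$. Then post $p=\Pi_{\mathcal P}p(f_{i-1})$ for $\ell$ periods, with average demand $\bar D$.
>    - (c) Let $f_i$ minimize $\sqrt K\|f'-\tilde f\|+\sqrt\ell\,|f'(p)-\bar D|$ over $f'\in\mathcal C$.
> 3. Set $\hat f=f_{J-2}$. Post $\Pi_{\mathcal P}p(\hat f)$ through period $T_1$, then run Algorithm 1.

**Theorem 3.1.** *There are $c_1,c_2,c_3$, depending only on $n,M,\kappa,\sigma,\mathcal P$, for which Algorithm 2 has the following property. Let $f\in\mathcal F_0$ satisfy Assumption 1.2. Let a subspace $W$ and a radius $\varrho\in(0,\infty]$ satisfy*
$$d(f')-d^\star\in W\quad\text{for all }f'\in\mathcal F\text{ with }\|f'-f\|\le\varrho. \tag{3}$$
*Then, for $T\ge2$,*
$$\mathsf{Regret}^T(\pi,f)\le C\big(R_T(d^\star,W)+\varrho^{-2}\log T\big).$$
*In particular, the regret is $O(R_T)$, with a constant independent of the informed prices.*

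The choice $W=\mathbb R^n$, $\varrho=\infty$ is always allowed. It gives a bound that is uniform near degenerate capacities and is at most $O(\sqrt T)$.

The proof, in Appendix B, uses three lemmas proved in Appendix E. The first says that slope errors matter only in directions along which the optimum moves.

**Lemma 3.2.** *Let $f,f'\in\mathcal F$, and let $\Gamma=h_{f'}-h_f$ have linear part $G$. If a subspace $W$ contains $d(f')-d(f)$, then*
$$e(f',f)\le C_0\Big(|\Gamma(d(f))|+\max_{u\in W,\,|u|\le1}|Gu|\Big).$$
*In particular, $d(\cdot)$, $p(\cdot)$ and $g(\cdot)$ are Lipschitz on $\mathcal F$.*

The second identifies those directions.

**Lemma 3.3.** *Let $F=\{d\in\mathcal X:A_id=b_i\text{ for }i\in S\}$. Its affine hull is $d^\star+V$. There is $\varrho>0$, independent of the informed prices, such that $d(f')\in F$ whenever $f'\in\mathcal F$ and $\|f'-f\|\le\varrho$. Hence (3) holds with $W=V$.*

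The third lets us evaluate (2) at an estimate of $d^\star$.

**Lemma 3.4.**

- *(a) $\Lambda$ is monotone in $W$, $\Lambda(t;d,W)\le1+\sqrt t$, and $\Lambda(t;d,W)/t$ is nonincreasing in $t$.*
- *(b) For every $\nu>0$, $\Lambda(t;d',W)\le(1+1/\nu)\Lambda(t;d,W)+\nu t|d'-d|^2$.*
- *(c) If $d'-d\in W$ and $|d'-d|^2\Lambda(t;d,W)\le1/4$, then $\Lambda(t;d',W)\le5\Lambda(t;d,W)$.*

The fit in step (c) uses fresh data, so its error is controlled by a second moment. The confidence radius enters the regret only additively, and no logarithm multiplies $R_T$.

## 4 Matching Lower Bound and Explicit Rates

Fix $A$, $b$ and a function $f$ in the interior of $\mathcal F$ that satisfies Assumption 1.2, with $d^\star\ne0$. Suppose the noise has a continuously differentiable density with finite Fisher information. Gaussian noise qualifies, as do suitable bounded noises. In this section and Appendix C, constants may depend on these fixed objects.

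**Theorem 4.1.** *There are $c_\star,c,C,T_0>0$ such that the following holds for all $T\ge T_0$ and all informed prices with $|f(q_j)-y_j|\le\epsilon_j/2$. Define*
$$\mathcal N=\big\{f'\in\mathcal F_0:\|f'-f\|\le c_\star/\sqrt{R_T}\big\},\qquad \mathsf{Opt}_T=\inf_\pi\sup_{f'\in\mathcal N}\mathsf{Regret}^T(\pi,f').$$
*Then*
$$cR_T-C\log T\le\mathsf{Opt}_T\le CR_T,$$
*and Algorithm 2 attains the upper bound. If $S\ne\emptyset$, then $\mathsf{Opt}_T\ge cR_T$.*

The lower bound applies even to policies that know the center $f$. Exact forecasts are allowed. The factor $1/2$ excludes error bounds that are jointly so tight that they reveal more than their sizes suggest.

In Appendix C we dualize (2) to find one perturbation of the inverse demand function. It respects all forecasts and moves the optimal price, yet it is hard to detect from prices near the optimum. The van Trees inequality then gives the bound.

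We next evaluate the rate. The proofs are in Appendix D.

**Corollary 4.2 (One informed price).** *Let $k=1$, with forecast $y$, error $\epsilon$ and $\delta=|y-d^\star|>0$. Up to absolute constants,*
$$R_T\asymp\begin{cases}\log T,&\dim V=0,\\[2pt] \log T+\min\Big\{\sqrt T,\ \dfrac{\epsilon^2T}{\delta^2}+\eta\sqrt T+\dfrac{\log(2+\delta^4T)}{\delta^2}\Big\},&\dim V=1,\\[6pt] \sqrt T,&\dim V\ge2,\end{cases}$$
*where $\eta$ is the sine of the angle between $y-d^\star$ and $V$.*

**Corollary 4.3 (Several informed prices).** *Let $V\neq\{0\}$ and let all errors equal $\epsilon$. Suppose the matrix $Y$ with columns $y_j-d^\star$ has its nonzero singular values in $[s_0,1/s_0]$. Put $\eta=\max_{u\in V,|u|=1}\operatorname{dist}(u,\operatorname{range}Y)$. Up to constants depending on $k$ and $s_0$,*
$$R_T\asymp\log T+\min\{\sqrt T,\ \epsilon^2T+\eta\sqrt T\}.$$

For one informed price and $\dim V=1$, we have $\eta=0$ exactly when $A_iy=b_i$ for all $i\in S$. The useful forecast is therefore one that consumes the scarce resources at their budgeted rates.

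Assumption 4.2 of [AJS] instead requires a promotion: $y>d^{\rm u}$ componentwise, where $d^{\rm u}$ is the optimal demand with unlimited resources. If $S\ne\emptyset$, then $g\ge0$ and $g^\top d^\star=\lambda^\top b>0$. By concavity,
$$g^\top(y-d^\star)>g^\top(d^{\rm u}-d^\star)\ge r_f(d^{\rm u})-r_f(d^\star)\ge0 .$$
Since $g\perp V$, this forces $y-d^\star\notin V$. When $n\ge2$, the case $\dim V=1$ requires $S\ne\emptyset$. So for $n\ge2$, one fixed promotional forecast never changes the order of $R_T$.

## 5 Illustration

We evaluate the rates on the demand model simulated in [AJS]:
$$A=(1,1),\qquad\alpha=(8,6)^\top,\qquad B=-\begin{pmatrix}1/2&1/5\\1/5&1/2\end{pmatrix}.$$
Take $\mathcal P=[1,8]^2$. For $b\ge7$ we have $d^\star=(4,3)$, $p^\star=(20/3,10/3)$ and $V=\mathbb R^2$. For $b=6$ we have $d^\star=(3.5,2.5)$, $\lambda=10/7$ and $V=\operatorname{span}\{(1,-1)\}$, and both prices rise by $5/7$.

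| Budget | Forecast demands, each with error $\epsilon$ | Order of $R_T$ |
|---|---|---|
| $b\ge7$ | any single forecast | $\sqrt T$ |
| $b\ge7$ | $(5,4)$ and $(4.5,1.5)$ | $\log T+\min\{\sqrt T,\epsilon^2T\}$ |
| $b=6$ | $(5,4)$ | $\sqrt T$ |
| $b=6$ | $(4.5+\Delta,1.5)$, $0\le\Delta\le1/2$ | $\log T+\min\{\sqrt T,\epsilon^2T+\Delta\sqrt T\}$ |

For the counterexample, take $b=14$ and the exact forecast $y=(5,4)$ at $q=h_f(y)$. Let the noise be as in Section 4, with coordinates bounded by $0.1$. Every model near $f$ satisfies Assumption 4.2 of [AJS].

Demand is positive and capacity never runs out. The stock-out convention is therefore irrelevant, and rejecting demand cannot help. By Theorem 4.1, every policy has regret $\Omega(\sqrt T)$ on some consistent model within $O(T^{-1/4})$ of $f$. Theorem 4.3 of [AJS], whose stated constant is bounded near $f$, would give $O(\log T)$.

## 6 Conclusions

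We have shown the following for linear demand with resource constraints.

1. **The rate.** Formula (2) gives the optimal order of regret for any set of informed prices, up to an additive logarithm when no resource is scarce.
2. **The algorithm.** One policy attains this rate without non-degeneracy and without knowing which resources are scarce.
3. **The placement of forecasts.** Forecasts must cover the free directions, and each linearly independent scarce resource reduces the number needed by one.

We assume valid error bounds and do not optimize the dependence on $n$. We also do not claim that $\hat V$ and $\Lambda$ can be computed in polynomial time. Removing these limitations is left open.

## References

- Ao, R., Jiang, J., and Simchi-Levi, D. (2025). Learning to price with resource constraints: From full information to machine-learned prices. arXiv:2501.14155.
- Ao, R., Jiang, J., and Simchi-Levi, D. (2026). The value of information in resource-constrained pricing. arXiv:2603.24974.
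- Bu, J., Simchi-Levi, D., and Xu, Y. (2020). Online pricing with offline data: Phase transition and inverse square law. *ICML*; arXiv:1910.08693.
- Burke, J. V. and Moré, J. J. (1994). Exposing constraints. *SIAM Journal on Optimization*, 4(3).
- Chen, Q., Jasin, S., and Duenyas, I. (2021). Joint learning and optimization of multi-product pricing with finite resource capacity and unknown demand parameters. *Operations Research*, 69(2).
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1).
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.
- Goldman, A. J. and Tucker, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.
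- Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research*, 62(5).
- Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5).
- Miao, S. and Wang, Y. (2024). Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.
- Wang, Y. and Wang, H. (2022). Constant regret resolving heuristics for price-based revenue management. *Operations Research*, 70(6).
- Wang, Y., Zheng, Z., and Shen, Z.-J. M. (2024). Online pricing with polluted offline data. SSRN 4320324.
- Zhang, Y., Zhu, R., and Xie, Q. (2025). Contextual online pricing with (biased) offline data. arXiv:2507.02762.

## A Proof of Theorem 2.1

Write $e=e(\hat f,f)$ and $\hat p=p(\hat f)$.

**Step I: decomposition.** Since $p_t$ is chosen before $\xi_t$ is drawn,
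$$\mathsf{Regret}^T=\mathbb E\sum_{t\le T}\big(\mathcal L(p^\star)-\mathcal L(p_t)\big)+\mathbb E\,g^\top\big(T(d^\star-\hat d)-Z_T\big)+\mathbb E\sum_{t=\tau}^Tp_t^\top D_t .$$
The event $\{t>\tau\}$ is known before period $t$, and $\mathbb E\max_{t\le T}|\xi_t|\le C\sqrt{\log T}$. So the last term is at most $C\,\mathbb E(T+1-\tau)+C\sqrt{\log T}$. By (1),
$$\mathsf{Regret}^T\le C\,\mathbb E\Big[\sum_{t\le T}|p_t-p^\star|^2+Te^2+|Z_T|+(T+1-\tau)\Big]+C\sqrt{\log T}. \tag{4}$$
The bracket never exceeds $CT+|\sum_t\xi_t|$. By Cauchy–Schwarz, its contribution on $\mathcal G^c$ is at most $C(1+T\mathbb P(\mathcal G^c))$.

Let $\Xi_0$ be the largest norm of a partial sum of the noise through period $T_1$. Let $\Xi_i$ be the corresponding quantity within block $i$. Put
$$\Psi=1+\sum_{t\le T_1}|p_t-p^\star|^2+Te^2+\frac{\Xi_0^2}T+\sum_{i=1}^J\frac{\Xi_i^2}{\ell_i}.$$
By Doob's inequality, the noise terms have total expectation $O(\log T)$. It suffices to bound the bracket in (4) by $C\Psi$ on every path in $\mathcal G$.

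**Step II: contraction.** By Cauchy–Schwarz,
$$\max_{t\le T_1}|Z_t|^2/T\le C\Psi. \tag{5}$$
Set $z_{J+1}=Z_T$, $\ell_{J+1}=1/2$ and $Y_i=|z_i|^2/\ell_i+\ell_ie^2$. Since $\tilde p_i=\hat p-\hat B^{-1}z_i/\ell_i$,
$$\ell_i|\tilde p_i-p^\star|^2\le CY_i. \tag{6}$$
Let $i^*$ be the first block with $|\tilde p_i-p^\star|>\gamma$, or $J+1$ if there is none. For $i<i^*$ the projection is inactive, so
$$z_{i+1}=(I-B\hat B^{-1})z_i+\ell_i\big(f(\hat p)-\hat d\big)+\sum_{t\in\text{block }i}\xi_t .$$
We have $|f(\hat p)-\hat d|\le Ce$ and $\ell_{i+1}=\ell_i/2$. Squaring and using $2\cdot3/16\le1/2$ gives
$$Y_{i+1}\le\tfrac12Y_i+C\big(\ell_ie^2+\Xi_i^2/\ell_i\big).$$
By (5) and $\ell_1>T/8$, we have $Y_1\le C\Psi$. Hence $\sum_{i\le i^*}Y_i\le C\Psi$.

If $i^*\le J$, then (6) gives $\ell_{i^*}\le C\Psi$. This also holds trivially if $i^*=J+1$. Fewer than $2\ell_{i^*}$ periods remain from the start of block $i^*$. Therefore $\sum_{t\le T}|p_t-p^\star|^2\le C\Psi$, and
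$$|Z_T|\le|z_{i^*}|+C\ell_{i^*}+\sum_{i=i^*}^J\Xi_i\le C\Psi .$$
The last inequality uses $x\le\ell+x^2/\ell$.

**Step III: stock-outs.** Suppose $\tau\le T$. Since $A\hat d\le b$, some resource $l$ has $A_lZ_\tau>(T-\tau)b_l$. Thus $T-\tau\le C|Z_\tau|$. There are three cases.

*Case (I): $\tau\le T_1$.* Then $T-\tau\ge T/8$, so $T\le C|Z_\tau|^2/T\le C\Psi$ by (5).

*Case (II): $\tau$ lies in a block $i<i^*$.* Then $\ell_i-1\le T-\tau\le2\ell_i-2$. Either $\ell_i=1$, or
$$\ell_i\le C|Z_\tau|^2/\ell_i\le C(Y_i+\Xi_i^2/\ell_i)\le C\Psi .$$

*Case (III): $\tau$ lies in a block $i\ge i^*$.* Then $T+1-\tau\le2\ell_{i^*}\le C\Psi$.

**Wrap-up.** In all cases $T+1-\tau\le C\Psi$. Substituting these bounds into (4) proves the theorem. ∎

## B Proof of Theorem 3.1

Let $K_i$ be the final value of $K$ in epoch $i$, and write $e_i=e(f_i,f)$ and $d_i=d(f_i)$. We will take $c_3\ge1$.

By Lemma 3.4(a), $c_3\le K_i\le1+c_3(1+2^{i/2})$. All rounds together take $O(\sqrt T)$ periods, and $\sum_{i\le J-2}2^i\le T/4$. So steps 1 and 2 finish before $T_1$ once $T$ exceeds a constant. For smaller $T$, any policy satisfies the claimed bound.

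**Step I: the good event.** Let $\mathcal G_i$ be the event that $\|\bar f_N-f\|\le c_1\sqrt{(\log T)/N}$ for every $N$ reached by the end of step (a) of epoch $i$. Define $\mathcal G_0$ likewise for step 1. These events decrease in $i$, and we set $\mathcal G=\mathcal G_{J-2}$.

Each screening round starts at a time determined by the past, so its noise is fresh. A sub-Gaussian union bound over $N\le T$, test prices and coordinates gives $\mathbb P(\mathcal G^c)\le1/T$ for a suitable $c_1$.

On $\mathcal G$ we have $\|\hat f-f\|\le2c_1/\sqrt{c_2}$. Choose $c_2$ so that this implies $\|I-B\hat B^{-1}\|\le1/4$.

**Step II: one epoch.** Work on $\mathcal G_i$, so that $f\in\mathcal C$, and write $K=K_i$. Put
$$\Xi=\sqrt K\|f-\tilde f\|+\sqrt\ell\,|f(p)-\bar D| .$$
Given the history through step (a), the mean of $\Xi^2$ is at most $C_0$. The choice of $f_i$ and the triangle inequality give
$$\|f_i-f\|\le2\Xi/\sqrt K,\qquad|f_i(p)-f(p)|\le2\Xi/\sqrt\ell .$$
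Let $\Gamma=h_{f_i}-h_f$, with linear part $G$. Both inverse maps are $1/\kappa$-Lipschitz and both models lie in $\mathcal F_0$. Hence
$$\|G\|\le C_0\Xi/\sqrt K,\qquad|\Gamma(f(p))|\le C_0\Xi/\sqrt\ell,\qquad|\Gamma(y_j)|\le2\epsilon_j/\kappa .$$
Since $|p-p^\star|\le e_{i-1}$, the point $f(p)$ is within $C_0e_{i-1}$ of both $d^\star$ and $d_{i-1}$. Therefore
$$|\Gamma(d^\star)|+|\Gamma(d_{i-1})|\le C_0\Xi\big(\ell^{-1/2}+e_{i-1}K^{-1/2}\big). \tag{7}$$

Take $u\in\hat V$ with $|u|\le1$. The stopping rule in step (a) provides a decomposition $u=\sum_jw_j(y_j-d_{i-1})+z$ with
$$\sum_j|w_j|\epsilon_j\le\sqrt{K/\ell},\qquad|z|\le K/\sqrt\ell,\qquad\Big|\sum_jw_j\Big|\le\sqrt{K/c_3}.$$
Because $\Gamma$ is affine,
$$Gu=\sum_jw_j\Gamma(y_j)-\Big(\sum_jw_j\Big)\Gamma(d_{i-1})+Gz .$$
It follows that
$$|Gu|\le C_0(1+\Xi)\big(\sqrt{K/\ell}+e_{i-1}/\sqrt{c_3}\big).$$
By (7) and $K\ge c_3$, the same bound holds for $|\Gamma(d^\star)|$. Also $d_i-d^\star\in\hat V$, since $f_i,f\in\mathcal C$. By Lemma 3.2, the bound then holds for $e_i$.

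Let $a_i=\mathbb E[\mathbf 1_{\mathcal G_i}2^ie_i^2]$. Squaring and conditioning on the history through step (a) gives
$$a_i\le C_0\,\mathbb E[\mathbf 1_{\mathcal G_i}K_i]+\frac{2C_0}{c_3}a_{i-1}. \tag{8}$$
This $C_0\ge1$ does not depend on $c_3$. Fix it and set $c_3=8C_0$.

**Step III: the number of rounds.** Let $N_1=\lceil4c_1^2\varrho^{-2}\log T\rceil$. On $\mathcal G_i$, once $N\ge N_1$, every member of $\mathcal C$ is within $\varrho$ of $f$. Then $\hat V\subseteq W$ by (3).

Let $n_i$ count the screening rounds of epoch $i$ that begin with $N<N_1$, so that $\sum_in_i\le N_1$. If the last screening round of the epoch is one of these, then $K_i=n_i$. Otherwise $K_i-1<c_3\Lambda(2^i;d_{i-1},W)$.

Apply Lemma 3.4(b) with $\nu=1/(8C_0c_3)$. On $\mathcal G_i$ this gives
$$K_i\le n_i+C\Lambda(2^i;d^\star,W)+\frac{2^{i-1}e_{i-1}^2}{4C_0}. \tag{9}$$

**Wrap-up.** By (8) and (9),
$$a_i\le\tfrac12a_{i-1}+C\big(\mathbb En_i+\Lambda(2^i;d^\star,W)\big),$$
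and $a_0\le C$. Since $\Lambda(t)/t$ is nonincreasing, $\sum_i\Lambda(2^i;d^\star,W)\le2R_T(d^\star,W)$. Summing and using (9) again,
$$\sum_ia_i+\sum_i\mathbb E[\mathbf 1_{\mathcal G_i}K_i]\le C\big(N_1+R_T(d^\star,W)\big).$$
Finally, $2^{J-2}>T/16$ gives
$$\sum_{t\le T_1}|p_t-p^\star|^2+Te_{J-2}^2\le C\Big(\log T+\sum_iK_i+\sum_{i=0}^{J-2}2^ie_i^2\Big).$$
Theorem 2.1 now yields the stated bound. The bound $O(R_T)$ follows from Lemma 3.3 and $R_T\ge\log T$. ∎

## C Proof of Theorem 4.1

Write $R=R_T$. Take $T_0$ so large that every $f'\in\mathcal N$ satisfies
$$\|f'-f\|\le\varrho/2,\qquad|p(f')-p^\star|\le\gamma/2,\qquad|d(f')|\ge|d^\star|/2,$$
with $\varrho$ from Lemma 3.3. This is possible by Lemma 3.2 and $R\ge\log T$.

**Step I: the upper bound.** Each $f'\in\mathcal N$ satisfies Assumption 1.2 with margin $\gamma/2$. It also satisfies (3), centered at $f'$ and $d(f')$, with $W=V$ and radius $\varrho/2$.

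For small $c_\star$ we have $|d(f')-d^\star|^2\le1/(4R)$. Lemma 3.4(a) gives $\Lambda(t;d^\star,V)\le R$ for $t\le T$. Hence $R_T(d(f'),V)\le5R$ by Lemma 3.4(c), and Theorem 3.1 applies.

**Step II: regret controls price errors.** For any policy, let
$$\Omega=g^\top\Big(Td^\star-\sum_{t<\tau}D_t\Big)=\lambda^\top\Big(Tb-A\sum_{t<\tau}D_t\Big)\ge0 .$$
Then
$$\mathsf{Regret}^T=T\mathcal L(p^\star)-\mathbb E\sum_{t<\tau}(p_t-g)^\top D_t+\mathbb E\Omega .$$
Extending the sum to $t\le\min(\tau,T)$ changes its mean by $O(\sqrt{\log T})$. The extended sum has the same mean as $\sum_{t\le\min(\tau,T)}\mathcal L(p_t)$. Each later period costs $\mathcal L(p^\star)\ge\mu|d^\star|^2>0$. By (1) and the boundedness of $\mathcal P$,
$$c\,\mathbb E\Big[\sum_{t\le T}|p_t-p^\star|^2+(T-\tau)_++\Omega\Big]\le\mathsf{Regret}^T(\pi,f)+C\sqrt{\log T}. \tag{10}$$
The same holds, with uniform constants, for each $f'\in\mathcal N$ and its own fluid solution.

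**Step III: one perturbation accounts for $R$.** Let $\mathcal A$ be the set of scalar affine functions $\varphi(d)=\varphi_0+\varphi_1^\top(d-d^\star)$ with
$$|(\varphi_0,\varphi_1)|\le R^{-1/2},\qquad|\varphi(y_j)|\le\epsilon_j\text{ for all }j.$$
It is compact, convex and symmetric. Put
$$\omega(\varphi)=|\Pi_V\varphi_1|,\qquad Q(\varphi)=\sum_{t=1}^T\frac{\omega(\varphi)^2}{1+t\varphi_0^2},\qquad Q=\max_{\varphi\in\mathcal A}Q(\varphi).$$
We claim that
$$R\le C(Q+\log T). \tag{11}$$

We may assume $Q\le R$. Fix a unit vector $u\in V$, and let $\Lambda_u(t)$ be the infimum in (2) at $d=d^\star$. For real $\beta$, define $N(\beta)=\max_{\mathcal A}(u^\top\varphi_1-\beta\varphi_0)$.

The constraints at the $y_j$ can be enforced by adding $\inf_w\sum_j(|w_j|\epsilon_j-w_j\varphi(y_j))$ to the objective. The minimax theorem on the compact ball then gives
$$N(\beta)=\inf_w\Big\{\sum_j|w_j|\epsilon_j+R^{-1/2}\Big|\Big(\beta+\sum_jw_j,\ u-\sum_jw_j(y_j-d^\star)\Big)\Big|\Big\}.$$
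Substituting near-minimizers into (2),
$$\Lambda_u(t)\le tN(\beta)^2+\sqrt{tR}\,N(\beta)+2\beta^2+2RN(\beta)^2. \tag{12}$$

Let $\chi=\max_{\mathcal A}\varphi_0$, attained at $\varphi^\circ$. Put $t_0=\min\{T,\lfloor\chi^{-2}\rfloor\}$, with $t_0=T$ if $\chi=0$.

For $t\le t_0$ use $\beta=0$. On this range $1+t\varphi_0^2\le2$ throughout $\mathcal A$, so $t_0N(0)^2\le2Q$. Also $RN(0)^2\le1$.

For $t>t_0$ use $\beta=u^\top\varphi_1^\circ/\chi$. For each $\varphi\in\mathcal A$, the function $\frac12(\varphi-(\varphi_0/\chi)\varphi^\circ)$ lies in $\mathcal A$ and vanishes at $d^\star$. Its slope along $u$ is $\frac12(u^\top\varphi_1-\beta\varphi_0)$. Hence $TN(\beta)^2\le4Q$, and so $RN(\beta)^2\le4R^2/T\le64$. Moreover,
$$\sum_{t_0<t\le T}\frac{\beta^2}t\le\sum_{t\le T}\frac{2\beta^2\chi^2}{1+t\chi^2}\le2Q .$$

Dividing (12) by $t$ and summing over both ranges gives
$$\sum_{t\le T}\Lambda_u(t)/t\le C\big(Q+\sqrt{RQ}+\log T\big).$$
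Now let $u$ range over an orthonormal basis of $V$. Combining the corresponding weights linearly and using Cauchy–Schwarz shows that $\Lambda(t;d^\star,V)\le1+\sum_u\Lambda_u(t)$. Thus $R\le C(Q+\sqrt{RQ}+\log T)$, which implies (11).

**Step IV: the hard family.** Let $\varphi$ attain $Q$, and let $C_1\ge1$ be a large constant. If $\omega(\varphi)\le C_1|\varphi_0|$, then $Q\le C\log T$. In that case $\mathsf{Opt}_T\ge cR-C\log T$ follows from (10) and (11).

Assume therefore that $|\varphi_0|<\omega(\varphi)/C_1$. Replace $\varphi$ by $\theta\varphi$, where $\theta\in(0,1)$ is a small constant. Then $Q(\varphi)\ge\theta^2Q$, and $\omega:=\omega(\varphi)\le\theta R^{-1/2}$.

Put $a=d^\star/|d^\star|^2$, and define $f_s$ for $s\in[0,1]$ by
$$h_{f_s}(d)=h_f(d)+s\varphi(d)\,a .$$
For small $\theta$ this map is invertible and $f_s\in\mathcal F$. If $B_s$ is the slope matrix of $f_s$, then
$$f_s(p)-f(p)=-s\varphi(f(p))B_sa,\qquad\partial_sf_s(p)=-\varphi(f_s(p))B_sa. \tag{13}$$
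Hence $\|f_s-f\|\le C\theta R^{-1/2}$ and
$$|f_s(q_j)-f(q_j)|\le C\big(|\varphi(y_j)|+|\varphi_1|\epsilon_j\big)\le C\theta\epsilon_j .$$
So $f_s\in\mathcal N$ for small $\theta$.

We next show that $p(f_s)$ moves at rate of order $\omega$, even at a degenerate solution. Let $u_s=d(f_s)-d^\star$. Lemmas 3.3 and 3.2 give $u_s\in F-d^\star$ and $|u_s|\le C\omega$.

Let $\mathcal K$ be the tangent cone of $F$ at $d^\star$. It spans $V$ and agrees with $F-d^\star$ near zero. For small $\theta$, concavity therefore implies that $u_s$ maximizes $r_{f_s}(d^\star+\cdot)$ over $\mathcal K$.

Put $H=-(B^{-1}+B^{-\top})\succ0$ and $v=\Pi_V(\varphi_1+\varphi_0a)$. Since $g\perp V$ and $a^\top d^\star=1$, for $u\in V$ we have
$$r_{f_s}(d^\star+u)-r_{f_s}(d^\star)=sv^\top u-\tfrac12u^\top Hu+s(a^\top u)(\varphi_1^\top u).$$
Let $\bar u$ maximize $v^\top u-\frac12u^\top Hu$ over $\mathcal K$. By homogeneity, $s\bar u$ maximizes the sum of the first two terms on the right. The gradient of the third term along $V$ has norm at most $C\omega^2$ at $u_s$. Adding the first-order conditions for $u_s$ and $s\bar u$ gives
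$$(u_s-s\bar u)^\top H(u_s-s\bar u)\le C\omega^2|u_s-s\bar u| .$$
Thus $u_s=s\bar u+O(\omega^2)$ and, uniformly in $s$,
$$p(f_s)=p^\star+s\big(B^{-1}\bar u+\varphi_0a\big)+O(\omega^2). \tag{14}$$

The cone $\mathcal K$ contains a fixed basis of $V$ made of unit vectors. One of them, $u'$, has $|\varphi_1^\top u'|\ge c\omega$. Replacing $\varphi$ by $-\varphi$ from the start if needed, we may assume $\varphi_1^\top u'\ge c\omega$.

For large $C_1$ we then have $v^\top u'\ge c\omega/2$. Since $\bar u+u'\in\mathcal K$, optimality gives $v^\top u'\le\bar u^\top Hu'$, so $|\bar u|\ge c\omega$. Enlarging $C_1$ once more gives $|B^{-1}\bar u+\varphi_0a|\ge c\omega$.

**Step V: information.** We use the van Trees inequality in the following form (Gill and Levit, 1995). Let $\rho$ be a continuously differentiable density on $[0,1]$ that vanishes at both ends. Let the data have a density that is absolutely continuous in $s$, with mean-zero score and Fisher information $\mathcal I(s)$. For any absolutely continuous $\psi$ and any estimator $\hat\psi$,
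$$\int\mathbb E_s(\hat\psi-\psi(s))^2\rho(s)\,ds\ge\frac{(\int\psi'\rho)^2}{\int\rho'^2/\rho+\int\mathcal I\rho}.$$

Take $\rho(s)=2\sin^2(\pi s)$. Let $\psi(s)$ be the component of $p(f_s)$ along the unit vector in the direction $B^{-1}\bar u+\varphi_0a$. It is Lipschitz by Lemma 3.2. By (14), for small $\theta$,
$$\int\psi'\rho=-\int\psi\rho'\ge c\omega-C\omega^2\ge c\omega/2 .$$

Consider a policy whose regret is at most $R$ throughout $\mathcal N$. Any other policy already satisfies the lower bound. The score of the history before period $t$ is a sum of martingale differences, one for each observed demand. By (13), its Fisher information satisfies
$$\mathcal I_t(s)\le C\,\mathbb E_s\sum_{t'<t}\varphi(f_s(p_{t'}))^2 .$$
Since $u_s\in V$ and $|u_s|\le C\omega$,
$$|\varphi(f_s(p))|\le|\varphi_0|+C\omega^2+CR^{-1/2}|p-p(f_s)| .$$
With (10), this gives $\mathcal I_t(s)\le C(1+t\varphi_0^2+t\omega^4)$.

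Use the corresponding component of $p_t$ as the estimator, sum over $t$, and apply (10) again:
$$\sup_{f'\in\mathcal N}\mathsf{Regret}^T(\pi,f')+C\sqrt{\log T}\ge c\sum_{t=1}^T\frac{\omega^2}{1+t\varphi_0^2+t\omega^4}.$$
If $t\omega^4\le1+t\varphi_0^2$ for all $t\le T$, the sum is at least $Q(\varphi)/2$. If this fails at some $t$, the first $t$ terms add up to at least $1/(2\omega^2)\ge R/2$. By (11), in both cases
$$\mathsf{Opt}_T\ge cR-C\log T. \tag{15}$$

**Step VI: the logarithmic term.** Let $S\ne\emptyset$, so that $g\ne0$. We show that every policy has regret at least $c\log T$ at $f$ itself. We may assume its regret is at most $\log T$.

Put $\zeta_t=g^\top\xi_t$, which has variance $\sigma_g^2>0$, and $x_t=g^\top(f(p_t)-d^\star)$. Then
$$X:=\sum_{t\le T}(x_t+\zeta_t)=-\Omega+\sum_{t=\tau}^Tg^\top D_t,$$
so (10) gives $\mathbb E|X|\le C\log T$.

Let $w_t=1/(T-t)$ for $t\le T-\sqrt T$, and $w_t=0$ afterward. Define $\Theta_t=\sum_{t'\le t}w_{t'}\zeta_{t'}$. The variable $\Theta_T$ is sub-Gaussian with variance proxy $O(T^{-1/2})$, so
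$$\mathbb P(|\Theta_T|>T^{-1/8})\le2e^{-cT^{1/4}} .$$
The fourth moments of $X$ and $\Theta_T$ grow at most polynomially in $T$. Hence $\mathbb E|X\Theta_T|\le T^{-1/8}\mathbb E|X|+o(1)=o(1)$.

On the other hand, $x_t$ is determined before period $t$, so
$$\mathbb E[X\Theta_T]=\sigma_g^2\sum_tw_t+\sum_t\mathbb E[x_t\Theta_{t-1}].$$
Here $\sum_tw_t=\frac12\log T+O(1)$ and $\sum_t\mathbb E\Theta_{t-1}^2=\sigma_g^2\sum_tw_t$. Cauchy–Schwarz forces $\mathbb E\sum_tx_t^2\ge c\log T$. Since $|x_t|\le C|p_t-p^\star|$, inequality (10) gives $\mathsf{Opt}_T\ge c\log T$ for large $T$.

**Wrap-up.** Step I and (15) give the two-sided bound. If $S\ne\emptyset$, a suitable convex combination of (15) and Step VI gives $\mathsf{Opt}_T\ge cR$. ∎

## D Proofs of the Corollaries and the Role of Assumption 1.2

**Proof of Corollary 4.2.** If $V=\{0\}$, then $\Lambda=1$. If $\dim V\ge2$, some unit vector of $V$ is orthogonal to $y-d^\star$, so $\Lambda=1+\sqrt t$.

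Now let $V$ be spanned by a unit vector $u$, and put $z=u-w(y-d^\star)$. The choice $w=0$ costs $\sqrt t$. Orthogonal projection gives $|z|=\eta$ with $|w|\le1/\delta$. Conversely, every $w$ has $|z|\ge\eta$, and either $|z|\ge1/2$ or $|w|\ge1/(2\delta)$. Hence
$$\Lambda(t;d^\star,V)-1\asymp\min\{\sqrt t,\ t\epsilon^2/\delta^2+\eta\sqrt t+\delta^{-2}\}.$$
Up to constants, the minimum splits over the three summands. After division by $t$, the first two parts have sums of order $\min\{\sqrt T,\epsilon^2T/\delta^2\}$ and $\eta\sqrt T$. For $\delta\le1$, splitting the third sum at $t=\delta^{-4}$ gives
$$\sum_{t\le T}\frac{\min\{\sqrt t,\delta^{-2}\}}t\asymp\min\{\sqrt T,\ \delta^{-2}\log(2+\delta^4T)\}.$$
For $\delta>1$ both sides are $O(\log T)$. ∎

**Proof of Corollary 4.3.** For the upper bound use $w=0$ or $w=Y^\dagger u$. For the lower bound take a unit vector $u$ attaining $\eta$. Every $w$ has $|u-Yw|\ge\eta$, and either $|u-Yw|\ge1/2$ or $|w|\ge s_0/2$. Therefore $\Lambda(t;d^\star,V)\asymp1+\min\{\sqrt t,\epsilon^2t+\eta\sqrt t\}$, and we sum as before. ∎

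**Assumption 1.2 cannot be dropped.** Take $n=m=1$, $A=1$ and $b=f(U)$, so that $r^\star=Ub$. Let the noise be bounded and nonconstant, with realized demand bounded below by a positive constant.

Put $P=\sum_{t<\tau}(U-p_t)$ and let $E=Tb-\sum_{t<\tau}D_t\ge0$. The regret is at least $c\,\mathbb E(E+P)$. Since $b+\xi_t\ge0$,
$$\sum_{t<\tau}D_t\le Tb+|B|P+\sum_{t\le T}\xi_t .$$
Thus $E+|B|P\ge(-\sum_{t\le T}\xi_t)_+$. Every policy therefore has regret $\Omega(\sqrt T)$, even if it knows $f$.

## E Proofs of Lemmas

### E.1 Proof of Lemma 3.2

Write $d=d(f)$, $d'=d(f')$ and $u=d'-d$. Let $\Delta$ be the quantity in parentheses in the lemma. Strong concavity and $r_{f'}(d')\ge r_{f'}(d)$ give
$$\mu|u|^2+g(f)^\top(d-d')\le r_f(d)-r_f(d')\le d'^\top\Gamma(d')-d^\top\Gamma(d).$$
The right side equals $u^\top\Gamma(d)+d'^\top Gu$, which is at most $C_0\Delta|u|$. Both terms on the left are nonnegative. So $|u|\le C_0\Delta$ and $g(f)^\top(d-d')\le C_0\Delta^2$. Also
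$$|p(f')-p(f)|\le|\Gamma(d)|+|u|/\kappa\le C_0\Delta .$$
For $W=\mathbb R^n$ we have $\Delta\le C_0\|f'-f\|$. The Lipschitz claims follow, using $g(f)=p(f)+B^{-\top}d(f)$. ∎

### E.2 Proof of Lemma 3.3

By averaging, some multiplier $\lambda$ has support exactly $S$. Thus $F$ is the optimal set of the linear program $\max_{\mathcal X}g^\top d$, whose dual solutions are the multipliers.

Every solvable linear program has a strictly complementary pair of optimal solutions (Goldman and Tucker, 1956). So some point of $F$ has $A_id<b_i$ for all $i\notin S$. The affine hull of $F$ is therefore $d^\star+V$.

Let $d'=d(f')$ and $d''=\Pi_Fd'$. By Hoffman (1952), the distance from a point to a fixed nonempty polyhedron is at most a constant times its total constraint violation. Hence, for constants $C',C''$ depending on $A$ and $\lambda$,
$$|d''-d'|\le C'\sum_{i\in S}(b_i-A_id')\le C''g^\top(d''-d').$$
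Optimality of $d'$ gives $g(f')^\top(d''-d')\le0$. Therefore
$$|d''-d'|\le C''|g-g(f')|\,|d''-d'| .$$
Since $g(\cdot)$ is Lipschitz, $d'=d''$ once $\|f'-f\|$ is small enough. ∎

### E.3 Proof of Lemma 3.4

Write $\Phi(w,z)=t(\sum_j|w_j|\epsilon_j)^2+\sqrt t\,|z|+(\sum_jw_j)^2$.

(a) Monotonicity in $W$ is immediate, and $w=0$ gives the upper bound. The ratio $\Phi/t$ is nonincreasing in $t$.

(b) Replacing $d$ by $d'$ increases the middle term of (2) by at most
$$\sqrt t\,\Big|\sum_jw_j\Big|\,|d'-d|\le\frac1\nu\Big(\sum_jw_j\Big)^2+\nu t|d'-d|^2 .$$

(c) Put $\Lambda=\Lambda(t;d,W)$. Each $u$ in the unit ball of $W$ can be written as $\sum_jw_j(y_j-d)+z$ with $\Phi(w,z)\le\Lambda$. Then
$$u=\sum_jw_j(y_j-d')+z+\tfrac12u',\qquad u'=2\Big(\sum_jw_j\Big)(d'-d).$$
By hypothesis, $u'$ again lies in the unit ball of $W$.

Iterating $N$ times represents $u$ around $d'$ by $\sum_{l<N}2^{-l}(w^{(l)},z^{(l)})$, up to a remainder of norm at most $2^{-N}$. The function $\Phi$ is convex, vanishes at zero, and satisfies $\Phi(2w,2z)\le4\Phi(w,z)$. This representation therefore costs at most $4\Lambda+2^{-N}\sqrt t$. Letting $N\to\infty$ gives $\Lambda(t;d',W)\le1+4\Lambda\le5\Lambda$. ∎
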